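# Inferring a weakly correlated network beyond the reach of Linear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Maximum Caliber inverse problem, up to a vanishing error, for large networks of discrete agents with weak correlations. The basic case is $N$ heterogeneous, nondegenerate agents observed for a fixed time, with correlation coefficients of order $1/N$ and a well-conditioned correlation matrix. The true couplings are a log-determinant projection of the Linear Coupling estimate onto a convex set fixed by the single-agent statistics. In this regime, Linear Coupling is asymptotically correct if and only if its own couplings approach the set for which the Uncoupled fit globally minimizes the reverse Kullback–Leibler divergence. Otherwise, rare events carry part of the measured covariance. We find the sharp threshold, and show that single-neuron memory alone can cause failure.

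## Learning couplings from correlations that are weak but widespread

Weistuch, Agozzino, Mujica-Parodi and Dill [1] infer the wiring of a network from the means and correlations of its signals, using Maximum Caliber (Max Cal). Their *Uncoupled* approximation fits the trajectory of each agent separately. Their *Linear Coupling* approximation then reads the interactions off the inverse covariance matrix, extending linear response inference [2] to trajectories. They note that an uncoupled distribution can be selected by either of two Kullback–Leibler (KL) divergences, and that the two choices agree to first order.

That agreement is local. The Uncoupled fit is always a stationary point of the reverse divergence to the Linear Coupling model. What if it is not the global minimum? What are the true couplings then?

Trouble of this kind has been seen in static models. Mastromatteo [3] analyzed the inverse problem for a fully connected ferromagnet, including its transition region. Rostami, Porta Mana and Helias [4] found that pairwise models of cortical data become bimodal, and that standard approximations then fail. Closest to our work, Di Carlo, Mignacco, Lynn and Bialek [5] derived a bound on the variance of the summed activity. Beyond it, the model matching that mean and variance sits near a first-order transition (see also [6]). They observed similar failures in models matching several projections. Other work repairs mean-field inference by clustering the samples, which takes more than means and correlations [7]. Rigorous Gaussian corrections to mean-field theory are known for the forward problem at high temperature, for example in [8]. To our knowledge, none of these works gives the couplings for a general weak covariance matrix beyond the transition.

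Here we give them, with an error bound. We assume no symmetry, low rank or sign pattern, and every agent may have its own bias and memory.

## The problem

Agent $i=1,\dots,N$ has a trajectory $v_i$ in a finite subset of $\mathbb R^T$. The data are the means $M_i$ and the $T\times T$ covariance blocks $C_{ij}$. The Uncoupled fit is $Q=\prod_iQ_i$, where $Q_i$ is the Max Cal distribution for $M_i$ and $C_{ii}$ alone. We assume that $Q_i$ has finite multipliers and that $C_{ii}$ is invertible. Standardize the signals:

$$z_i=C_{ii}^{-1/2}(v_i-M_i),\qquad B_{ij}=C_{ii}^{-1/2}C_{ij}C_{jj}^{-1/2}\ \ (i\ne j),\qquad B_{ii}=0 .$$

The constraints become $\mathbb Ez=0$ and $\mathbb Ezz^\top=I+B$. A Max Cal distribution with finite multipliers has the form

$$P=\frac{Qe^{f}}{Z(f)},\qquad f=\sum_if_i(z_i)+\tfrac12z^\top Jz,\qquad J_{ii}=0. \tag{1}$$

Each $f_i$ is a polynomial of degree at most two with zero mean under $Q_i$. The couplings of [1] are $K_{ij}=C_{ii}^{-1/2}J_{ij}C_{jj}^{-1/2}$. The Caliber lost by imposing the cross-correlations is $S=\mathrm{KL}(P\|Q)$.

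In these variables, Linear Coupling sets $f_i=0$ and replaces $J$ by $J'$, the off-diagonal blocks of

$$J^\circ=I-(I+B)^{-1}.$$

We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the $L^2(Q)$ norm of a function. The $i$th block row of a matrix $X$ is $X_i$, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. Our assumptions involve one number $L\ge2$.

* **(A1) Nondegenerate agents.** Every polynomial $g(v_i)$ of degree at most two satisfies $\max|g|\le L\|g\|$.
* **(A2) Bounded total correlation.** $\|B\|\le L$ and $I+B\succeq I/L$.

Condition (A1) holds whenever every trajectory has $Q_i$-probability at least $L^{-2}$. The small parameter measures how strongly any one agent is correlated with all the others:

$$\rho_i=\|B_i\|,\qquad \rho=\max_i\rho_i .$$

If $T$ is fixed and the entries of $B$ are $O(1/N)$, then $\|B\|=O(1)$ and $\rho=O(N^{-1/2})$. The eigenvalues of $B$ need not be small.

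## The Stable Coupling Max Cal approximation

The Uncoupled fit tells us the cost of shifting the mean trajectory of an agent by $a_i$:

$$R_i(a_i)=\min\{\mathrm{KL}(\nu\|Q_i):\mathbb E_\nu z_i=a_i\},\qquad R(a)=\sum_iR_i(a_i).$$

The cost is $+\infty$ for an impossible shift. The function $R_i$ is the Legendre transform of $\psi_i(y)=\ln\mathbb E_{Q_i}e^{y\cdot z_i}$.

Call a symmetric matrix *stable* if no collective shift gains more than it costs. The stable matrices form a closed convex set,

$$\mathcal K=\{X:\ \tfrac12a^\top Xa\le R(a)\ \text{ for all }a\in\mathbb R^{NT}\}. \tag{2}$$

The matrix $J^\circ$ maximizes the Gaussian log-likelihood

$$\Psi(X)=\tfrac12\big[\ln\det(I-X)+\langle X,I+B\rangle\big],\qquad X\prec I .$$

The *Stable Coupling* estimate maximizes the same function over stable matrices:

$$J^*=\operatorname*{arg\,max}_{X\in\mathcal K}\Psi(X). \tag{3}$$

It is the projection of $J^\circ$ onto $\mathcal K$ in the log-determinant divergence, and it uses the same inputs as Linear Coupling.

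**Theorem 1.** *There is an absolute constant $p$ with the following property. Assume (A1), (A2) and $0<\rho\le L^{-p}$, and put $\varepsilon=\rho\sqrt{\ln(1/\rho)}$. Then the Max Cal distribution exists, has the form (1), and satisfies the following.*

*(a) Couplings:* $\ \|J-J^*\|^2+\sum_i\|f_i\|^2\le L^p\varepsilon$.

*(b) Caliber:* $\ |S-\Psi(J^*)|\le L^p\varepsilon$.

*(c) Avalanches: The covariance splits as*

$$I+B=(I-J^*)^{-1}+W,\qquad W=\sum_kw_k\,a^k(a^k)^\top. \tag{4}$$

*The sum is finite and possibly empty, with $w_k>0$, $\ \frac12(a^k)^\top J^*a^k=R(a^k)$ and $|a^k|\ge L^{-p}/\rho$. There is a distribution $\mu$ with*

$$\mathrm{KL}(\mu\|P)\le L^p\varepsilon,\qquad \big\|\mathbb E_\mu zz^\top-(I-J^*)^{-1}\big\|\le L^p\rho .$$

The proof is in Appendices A–D. For fixed $L$ and correlations of order $1/N$, the coupling error is $O\big((\ln N/N)^{1/4}\big)$. The error still vanishes if $L$ grows as a sufficiently small power of $1/\rho$.

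Part (c) explains the formula. The model can produce covariance in two ways. Small fluctuations have a Gaussian cost. A large collective shift $a$, made with small probability $w$, produces covariance $waa^\top$ at cost about $wR(a)$. Max Cal chooses the cheapest combination. By Pinsker's inequality, $P$ and $\mu$ can be coupled to agree with probability $1-O(\sqrt\varepsilon)$ at fixed $L$. Yet their second moments differ by $W$, up to $O(\rho)$. So rare events carry this part of the covariance, which linear response attributes to ordinary fluctuations.

## Testing Linear Coupling against the data

Let $P'$ be the Linear Coupling model, and let $Q'$ be any product distribution, with mean $a$. Then

$$\mathrm{KL}(Q'\|P')-\mathrm{KL}(Q\|P')=\mathrm{KL}(Q'\|Q)-\tfrac12a^\top J'a .$$

Minimizing at fixed $a$ gives $R(a)-\frac12a^\top J'a$. Thus $J'\in\mathcal K$ exactly when the Uncoupled fit is a global minimizer of the reverse divergence. This turns out to be the whole test.

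**Corollary 2.** *Under the hypotheses of Theorem 1, let $\delta$ be the Frobenius distance from $J'$ to $\mathcal K$. After enlarging $p$,*

$$\delta-L^p\sqrt\varepsilon\ \le\ \|J-J'\|\ \le\ L^p(\delta+\sqrt\varepsilon).$$

*In particular, if $L$ is fixed and $\rho\to0$, then $\|J-J'\|\to0$ if and only if $\delta\to0$.*

When $\delta$ stays positive, no vanishing correction to $J'$ can repair it.

There is also a simple spectral test. Define the optimal sub-Gaussian constant of each agent by $\sigma_i^2=\sup_{y\neq0}2\psi_i(y)/|y|^2\ge1$. Put

$$\sigma=\max_i\sigma_i,\qquad \lambda_c=\frac1{\sigma^2-1}\in(0,\infty].$$

**Corollary 3.** *Under the hypotheses of Theorem 1, suppose that $J^\circ\preceq\operatorname{diag}(\sigma_i^{-2}I)$, which holds whenever $\lambda_{\max}(B)\le\lambda_c$. Then $\|J-J'\|\le L^p\sqrt\varepsilon$, after enlarging $p$.*

*The threshold is sharp for every type of agent. For $N$ copies of a fixed agent with $C_{ij}=(\lambda/N)C_{ii}$ for $i\neq j$, and fixed $\lambda>\lambda_c$, the error $\|J-J'\|$ stays bounded away from zero as $N\to\infty$.*

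Both corollaries and the examples below are proved in Appendix E.

## Finding the threshold for neurons with bias or memory

First take one time bin, with $v_i=\pm1$. The optimal variance proxy of such a variable with mean $M$ is $M/\operatorname{artanh}M$ [9]. Hence

$$\sigma^2=\frac{M}{(1-M^2)\operatorname{artanh}M}.$$

For identical neurons with uniform correlations, $1+\lambda_c$ recovers the bound of [5] on the variance of the summed activity, measured relative to independent neurons. Corollary 3 shows that the same number is a sufficient threshold for every correlation pattern in our regime.

At firing probabilities $0.05$ and $0.01$, we get $\lambda_c\approx0.45$ and $0.10$. So the condition proposed for Gaussian agents in [1], that the eigenvalues of $B$ be smaller than one in magnitude, is not sufficient for sparse spikes.

Unbiased neurons observed in one bin have $\sigma=1$, so their threshold is infinite. Now observe them in two bins, with autocorrelation $c=\mathbb E\,v_i(1)v_i(2)\in(-1,1)$. Then

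$$\lambda_c=\infty\quad\text{if and only if}\quad|c|\le\tfrac13 . \tag{5}$$

Memory alone can therefore make Linear Coupling fail, even though the Uncoupled step fits that memory exactly.

## Learning the wiring of two competing populations

Beyond the threshold, the shape of the network can change as well as its strength. Take two equal populations of $\pm1$ neurons with $T=1$ and a common mean satisfying $1/3<M^2<1$. Let the correlation coefficient be $\lambda/N$ within a population and $-\lambda/N$ between them, with $\lambda>0$ fixed.

Let $n_+$ be the uniform unit vector, and let $n_-$ be the unit vector with opposite constant entries on the two populations. As $N\to\infty$, up to vanishing Frobenius errors,

$$J'=\frac{\lambda}{1+\lambda}\,n_-n_-^\top,\qquad J=\alpha\,n_-n_-^\top+\beta\,n_+n_+^\top .$$

Define $\alpha_c$ by $1/\alpha_c=\sup_{y\neq0}[\psi_1(y)+\psi_1(-y)]/y^2$. Then $\alpha_c<1$, and there are two cases.

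* If $\lambda/(1+\lambda)\le\alpha_c$, the two answers agree.
* If $\lambda/(1+\lambda)>\alpha_c$, then $\beta<0$. The true model contains a global inhibition that Linear Coupling misses entirely.

In both cases $\alpha+\beta\le2/\sigma^2$, and this bound tends to zero for sparse firing. Linear Coupling reports excitation of strength $\lambda/(1+\lambda)$ within each population, however sparse the firing is. The true model can contain almost none.

## When to use Stable Coupling

Stable Coupling is the appropriate replacement when correlations are weak and the test of Corollary 2 fails. For $r$ groups of interchangeable agents in fixed proportions, (3) reduces asymptotically to a problem for $rT\times rT$ matrices, independent of $N$ (Appendix E). In general, testing membership in $\mathcal K$ is itself a global optimization, and we do not claim a fast algorithm.

The theorem has other limits. It treats the measured moments as exact. It does not cover pair correlations of order one, or $T\to\infty$ at fixed $\rho$. It controls the centered one-agent terms $f_i$, but not the uncentered fields, which also contain the sums $\sum_jK_{ij}M_j$. We do not claim that the rates are optimal.

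## Conclusions

Under (A1) and (A2), the Max Cal problem for weakly correlated agents becomes Gaussian maximum likelihood under a convex stability constraint. The constraint comes entirely from the Uncoupled fit. Linear Coupling is the solution when the constraint is inactive. When it binds, the model sits at mean-field phase coexistence, and its rare events account for the remaining covariance.

## Methods

### Conventions

We write $x\lesssim y$ or $x=O(y)$ when $|x|\le L^qy$ for an absolute exponent $q$. Finitely many times, we require $\rho$ to be below a fixed negative power of $L$. The constant $p$ is chosen last. We repeatedly use $\sum_i\rho_i^2\le L^2$.

### Single-agent bounds

Condition (A1) gives $|z_i|\le L$, and so $T=\mathbb E|z_i|^2\le L^2$. The derivatives of $\psi_i$ are cumulants of a bounded vector, so for all $y$ and $a$,

$$\psi_i(y)=\tfrac12|y|^2+O(|y|^3),\qquad|\nabla\psi_i(y)-y|\lesssim|y|^2,\qquad R_i(a)\ge\frac{|a|^2}{2L^2}. \tag{6}$$

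Also $R_i(a)/|a|^2\to\frac12$ as $a\to0$. We write $Q_i^y=Q_ie^{y\cdot z_i-\psi_i(y)}$. This distribution has mean $\nabla\psi_i(y)$ and attains the minimum defining $R_i$ at that mean. Put $\psi(y)=\sum_i\psi_i(y_i)$.

For any $f$ of the form (1), let $P_f=Qe^f/Z(f)$. Every distribution $\mu$ satisfies the Gibbs identity

$$\ln Z(f)=\mathbb E_\mu f-\mathrm{KL}(\mu\|Q)+\mathrm{KL}(\mu\|P_f). \tag{7}$$

### Revealing the agents one at a time

We use the chain rule for relative entropy with successive conditional means, as in the usual proofs of transportation inequalities [10]. For any distribution of $z$, put

$$m_i=\mathbb E[z_i\mid z_1,\dots,z_{i-1}],\qquad \xi_i=z_i-m_i .$$

The $\xi_i$ are martingale differences bounded by $2L$. Let $A$ be strictly block lower triangular and $u=A\xi$. Azuma's inequality, applied to each coordinate, gives

$$\Pr(|u_i|>x)\le2T\exp\Big(-\frac{x^2}{8TL^2\|A_i\|^2}\Big),\qquad \mathbb E|u_i|^k\lesssim\|A_i\|^k\quad(k\le6). \tag{8}$$

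A matrix $\Sigma\succeq\gamma I$, with $\gamma>0$, factors as $\Sigma=UDU^\top$. Here $U=I+A$, with $A$ as above, and $D$ is block diagonal with blocks $D_i$. We have

$$D_i^{-1}\preceq(\Sigma^{-1})_{ii},\qquad\Sigma_{ii}-D_i=(ADA^\top)_{ii},\qquad\|A_i\|\le\|\Sigma_{i,<i}\|/\gamma. \tag{9}$$

The first relation follows from $\Sigma^{-1}=U^{-\top}D^{-1}U^{-1}$, and it implies $D\succeq\gamma I$. The third then follows from $(ADA^\top)_{ii}=\Sigma_{i,<i}\Sigma_{<i,<i}^{-1}\Sigma_{<i,i}$.

## Appendix A: The structure of the Stable Coupling estimate

**Lemma A.** *The maximizer $J^*$ exists and is unique. The matrix $\Sigma=(I-J^*)^{-1}$ and its inverse have operator norm $O(1)$. The decomposition (4) holds, with nonzero $a^k$ satisfying $\frac12(a^k)^\top J^*a^k=R(a^k)$. Moreover,*

$$\|J_i^*\|\lesssim\rho_i,\qquad\|J^*_{ii}\|+\operatorname{tr}W_{ii}\lesssim\rho_i^2,\qquad1/|a^k|\lesssim\rho,\qquad w:=\sum_kw_k\lesssim\rho^2 .$$

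*Proof.* Put $Y=(I+B)^{1/2}(I-X)(I+B)^{1/2}$. Since $\operatorname{tr}B=0$,

$$2\Psi(X)=-\ln\det(I+B)-\operatorname{tr}(Y-I-\ln Y).$$

The first term is $O(1)$ by (A2). Thus $\Psi$ has compact superlevel sets, and it is strictly concave. Since $0\in\mathcal K$, there is a unique maximizer, with $0\le\Psi(J^*)\lesssim1$. The same formula bounds the eigenvalues of $Y$ above, so $\|I-J^*\|_{\rm op}\lesssim1$.

*The decomposition.* Let $\mathcal T$ be the closure of the set of matrices $aa^\top/(2R(a))$ with $0<R(a)<\infty$. It is compact by (6), and

$$\mathcal K=\{X:\max_{V\in\mathcal T}\langle X,V\rangle\le1\}.$$

The point $X=0$ is strictly feasible. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, $W=2\nabla\Psi(J^*)=I+B-\Sigma$ is a finite nonnegative combination of matrices $V\in\mathcal T$ with $\langle J^*,V\rangle=1$.

Write such a $V$ as a limit along a sequence $a^{(n)}\to a$. If $a=0$, then $\langle J^*,V\rangle\le\lambda_{\max}(J^*)<1$, a contradiction. So $a\ne0$. Lower semicontinuity gives $R(a)\le\lim R(a^{(n)})=\frac12a^\top J^*a$, and stability forces equality. This proves (4). It also gives $\Sigma\preceq I+B$.

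*Row bounds.* Each $a=a^k$ maximizes $\frac12a^\top J^*a-R(a)$. Hence $y=J^*a$ is a subgradient of $R$ at $a$, and

$$a_i=\nabla\psi_i(y_i),\qquad a_i\cdot y_i=R_i(a_i)+\psi_i(y_i)\ge\frac{|a_i|^2}{2L^2}. \tag{10}$$

Multiply $B=J^*\Sigma+W$ on the right by $J^*$, and take the trace of the $i$th diagonal block. By (10),

$$\rho_i\|J_i^*\|\ \ge\ \lambda_{\min}(\Sigma)\|J_i^*\|^2+\frac{\operatorname{tr}W_{ii}}{2L^2}.$$

This bounds $\|J_i^*\|$ and $\operatorname{tr}W_{ii}$. The identity $\Sigma=I+J^*+J^*\Sigma J^*$ gives $J^*_{ii}=-W_{ii}-(J^*\Sigma J^*)_{ii}$, which bounds $\|J^*_{ii}\|$.

*Avalanche sizes.* We have $|y_i|\lesssim\rho|a|$ and $|y|\lesssim|a|$. By (6) and (10),

$$|a|\lesssim|(I-J^*)a|=|\nabla\psi(y)-y|\lesssim|y|\max_i|y_i|\lesssim\rho|a|^2 .$$

So $1/|a^k|\lesssim\rho$, and $w\lesssim\rho^2\operatorname{tr}W\lesssim\rho^2$. ∎

## Appendix B: A trial distribution, and existence of the Max Cal solution

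Put $G(\Sigma)=\frac12[\operatorname{tr}(\Sigma-I)-\ln\det\Sigma]$, the Gaussian cost of a covariance $\Sigma$.

**Lemma B.** *Let $H$ be symmetric with zero diagonal blocks and $I+H\succ0$. Suppose $\|H\|+\|(I+H)^{-1}\|_{\rm op}\lesssim1$. Put $r_i=\|H_i\|$ and $\tau=(\sum_ir_i^4)^{1/2}$. There is a distribution $\mu$ with $\|\mathbb E_\mu zz^\top-I-H\|\lesssim\tau$ such that, for every $f$ of the form (1),*

$$\ln Z(f)\ge\tfrac12\langle J,H\rangle-G(I+H)+\mathrm{KL}(\mu\|P_f)-O\big(\tau(1+\|f\|)\big). \tag{11}$$

*Proof.* Factor $I+H=UDU^\top$ as in (9). Then $\|A_i\|\lesssim r_i\lesssim1$ and $\|D_i-I\|\lesssim r_i^2$.

Generate the agents in order. Given the earlier ones, put $u_i=\sum_{j<i}A_{ij}\xi_j$. Set $m_i=u_i$ if $|u_i|\le1/(2L)$, and $m_i=0$ otherwise. Draw $z_i$ from the distribution $(1+m_i\cdot z_i)Q_i$, which has mean $m_i$, and set $\xi_i=z_i-m_i$. This defines $\mu$.

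Let $e=m-u$, so that $z=U\xi+e$. Since $|e_i|\le4L^2|u_i|^3$, (8) gives

$$\mathbb E|e|^2\lesssim\tau^2,\qquad|\mathbb Em_i|=|\mathbb Ee_i|\lesssim r_i^2 .$$

For any function $g(z_i)$ with zero mean under $Q_i$, it follows that

$$|\mathbb E_\mu g|=\big|\mathbb Em_i\cdot\mathbb E_{Q_i}[z_ig]\big|\lesssim r_i^2\|g\|. \tag{12}$$

The matrix $\hat D=\mathbb E\xi\xi^\top$ is block diagonal, with $\hat D_i=\mathbb Ez_iz_i^\top-\mathbb Em_im_i^\top=I+O(r_i^2)$. Therefore $\|\hat D-D\|\lesssim\tau$.

Expand $\mathbb Ezz^\top$ using $z=U\xi+e$. The cross terms obey

$$\|\mathbb E[U\xi e^\top]\|^2\le\|U\hat DU^\top\|_{\rm op}\,\mathbb E|e|^2 .$$

Hence $\|\mathbb Ezz^\top-I-H\|\lesssim\tau$. Since $\|f\|^2=\sum_i\|f_i\|^2+\frac12\|J\|^2$, this and (12) give

$$\mathbb E_\mu f=\tfrac12\langle J,H\rangle+O(\tau\|f\|).$$

Finally, apply the chain rule and expand $(1+x)\ln(1+x)$ for $|x|\le\frac12$:

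$$\mathrm{KL}(\mu\|Q)\le\tfrac12\mathbb E|u|^2+O\Big(\sum_ir_i^3\Big)=\tfrac12\operatorname{tr}ADA^\top+O(\tau).$$

By (9), $\operatorname{tr}ADA^\top=\operatorname{tr}(I-D)\le-\ln\det D=2G(I+H)$. Substitute these estimates in (7). ∎

**Existence.** Consider the concave function

$$\ell(f)=\tfrac12\langle J,B\rangle-\ln Z(f).$$

Its stationarity conditions are exactly the data constraints. We show that it is coercive.

Under $Q$, the function $f$ is the sum of the martingale differences $d_i=f_i+z_i\cdot\sum_{j<i}J_{ij}z_j$. By (A1) and (8), $\|d_i\|_{L^4}\lesssim\|f_i\|+\|J_i\|$. Burkholder's inequality then gives $\|f\|_{L^4}\lesssim\|f\|$. By Hölder's inequality, $\mathbb E_Q|f|\ge\|f\|^3/\|f\|_{L^4}^2$. Also $2Z\ge1+Z\ge\mathbb E_Qe^{f_+}\ge e^{\mathbb E_Q|f|/2}$. So, for some $\kappa\lesssim1$,

$$\ln Z(f)\ge\|f\|/\kappa-\ln2 .$$

Apply (11) to $H=(1+s)B$ with $s=1/(2L)$. Here $I+H\succeq I/(2L)$ and $\tau\lesssim\rho$. Adding $s$ times the last display gives

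$$(1+s)\,\ell(f)\le O(1)-\big(s/\kappa-O(\rho)\big)\|f\| .$$

For small $\rho$, the function $\ell$ therefore has a maximizer, which gives the Max Cal distribution $P$. From now on $f$ denotes this maximizer. Since $\ell(f)\ge\ell(0)=0$,

$$\|f\|\lesssim1,\qquad0\le S=\ell(f)\lesssim1,\qquad0\le\ln Z(f)\lesssim1. \tag{13}$$

## Appendix C: A lower bound on the lost Caliber

We prove

$$S\ge\Psi(J^*)-O(\varepsilon). \tag{14}$$

The first step compares the cost of a shift with and without a small background field.

**Lemma C.** *If $0<\eta<1$ and $|y|\le\eta/L$, then for every $m$,*

$$R_i\big((1-\eta)(m-\nabla\psi_i(y))\big)\le R_i(m)-y\cdot m+\psi_i(y).$$

*Proof.* We may assume $R_i(m)<\infty$. Let $\nu$ attain $R_i(m)$. The right side then equals $\mathrm{KL}(\nu\|Q_i^y)$.

Since $Q_i^y\le e^\eta Q_i\le Q_i/(1-\eta)$, we can write $Q_i=(1-\eta)Q_i^y+\eta\pi$ for a probability distribution $\pi$. The mixture $(1-\eta)\nu+\eta\pi$ has mean $(1-\eta)(m-\nabla\psi_i(y))$. By joint convexity, its divergence from $Q_i$ is at most $(1-\eta)\mathrm{KL}(\nu\|Q_i^y)$. ∎

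Now define $m$ and $\xi$ under the true distribution $P$. The chain rule and (6) give

$$\mathbb ER(m)\le S,\qquad\mathbb E|m|^2\lesssim1 .$$

Let $X=(1-\eta)^2J^*$, with $\eta\in(0,\frac12)$ chosen below. Concavity and $\Psi(0)=0$ give $\Psi(X)\ge\Psi(J^*)-O(\eta)$.

Factor $(I-X)^{-1}=UDU^\top$. Since $(I-X)^{-1}-I=X(I-X)^{-1}$, Lemma A and (9) give

$$\|A_i\|\lesssim\rho_i,\qquad D^{-1}\preceq(1+O(\rho))I .$$

Put $u=A\xi$ and $d=m-u$, so that $z=U\xi+d$. The block $(U^{-1}d)_i$ depends only on the agents before $i$, so it is uncorrelated with $\xi_i$. Also $\mathbb E\xi_i\xi_i^\top=I-\mathbb Em_im_i^\top$. Therefore

$$\mathbb E\,z^\top(I-X)z=\operatorname{tr}D^{-1}-\mathbb E\,m^\top D^{-1}m+\mathbb E\,d^\top(I-X)d .$$

Because $\mathbb Ezz^\top=I+B$, this yields the exact identity

$$2\Psi(X)=\big[\ln\det D^{-1}-\operatorname{tr}(D^{-1}-I)\big]+\mathbb E\big[m^\top D^{-1}m-|d|^2+d^\top Xd\big].$$

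The first bracket is nonpositive. Hence

$$\Psi(X)\le\mathbb E\big[u\cdot m-\tfrac12|u|^2+\tfrac12d^\top Xd\big]+O(\rho). \tag{15}$$

Set $y_i=u_i$ if $|u_i|\le\eta/L$, and $y_i=0$ otherwise. By (8), we can choose $\eta\lesssim\varepsilon$ so that $\Pr(|u_i|>\eta/L)\le2T\rho^4$ for every $i$. Cauchy–Schwarz then gives $\mathbb E|u-y|^2\lesssim\rho^2$.

Put $\bar d=m-\nabla\psi(y)$. By (6) and (8), $\mathbb E|d-\bar d|^2\lesssim\rho^2$. Stability of $J^*$, followed by Lemma C and (6), gives

$$\tfrac12\bar d^\top X\bar d\ \le\ R((1-\eta)\bar d)\ \le\ R(m)-y\cdot m+\tfrac12|u|^2+O\Big(\sum_i|u_i|^3\Big).$$

The last term has expectation $O(\rho)$. Replacing $d$ by $\bar d$, and $u\cdot m$ by $y\cdot m$, changes (15) by $O(\rho)$. We conclude that $\Psi(X)\le\mathbb ER(m)+O(\rho)\le S+O(\rho)$, which proves (14).

## Appendix D: Recovering the couplings

**The true couplings cannot favor an avalanche.** For $a=a^k$, take $\mu=\prod_iQ_i^{y_i}$ in (7), with $y=J^*a$. By (10), this distribution has mean $a$, and its divergence from $Q$ is $R(a)=\frac12a^\top J^*a$. Pinsker's inequality and (A1) give $|\mathbb E_\mu f_i|\le L\|f_i\|\sqrt{2R_i(a_i)}$. Hence

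$$\ln Z(f)\ge\tfrac12a^\top(J-J^*)a-L\|f\|\sqrt{2R(a)} .$$

Multiply by $w_k$ and sum over $k$. By Cauchy–Schwarz, (13) and Lemma A,

$$\tfrac12\langle J-J^*,W\rangle\le w\ln Z(f)+L\|f\|\sqrt{w\langle J^*,W\rangle}\lesssim\rho . \tag{16}$$

**Matching the ordinary fluctuations.** Let $H_0$ consist of the off-diagonal blocks of $\Sigma=(I-J^*)^{-1}$. Let $W^{\rm d}$ consist of the diagonal blocks of $W$. Then

$$I+H_0=\Sigma+W^{\rm d},\qquad\|W^{\rm d}\|\lesssim\rho,\qquad\langle J,B\rangle=\langle J,H_0\rangle+\langle J,W\rangle .$$

Let $E$ be symmetric with zero diagonal blocks and $\|E\|\le1$, and let $0\le t\le\sqrt\varepsilon$. Since $\Sigma-I=J^*\Sigma$, the rows of $H_0$ have norm $O(\rho_i)$. So Lemma B applies to $H=H_0+tE$, with $\tau\lesssim\rho+t^2$. Call the resulting distribution $\mu_t$.

We have $\nabla G(\Sigma)=J^*/2$, so Taylor's theorem gives

$$G(I+H)\le G(\Sigma)+\tfrac t2\langle J^*,E\rangle+O(\rho+t^2).$$

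Direct substitution of (4) gives $\Psi(J^*)=G(\Sigma)+\frac12\langle J^*,W\rangle$. Inserting (11) and (16) in $S=\frac12\langle J,B\rangle-\ln Z(f)$ now yields

$$S\le\Psi(J^*)-\tfrac t2\langle J-J^*,E\rangle-\mathrm{KL}(\mu_t\|P)+O(\rho+t^2). \tag{17}$$

Take $t=0$ and compare with (14). This proves part (b), and also $\mathrm{KL}(\mu_0\|P)\lesssim\varepsilon$. Together with Lemmas A and B, it proves part (c).

Next take $t=\sqrt\varepsilon$, with $E$ the unit matrix direction along the off-diagonal part of $J-J^*$. Then (14) and (17) bound that part by $O(\sqrt\varepsilon)$. The diagonal part is $O(\rho)$ by Lemma A. Thus $\|J-J^*\|\lesssim\sqrt\varepsilon$, and in particular $\max_i\|J_i\|\lesssim\sqrt\varepsilon$.

**The one-agent terms.** Given the other agents, $z_i$ has a distribution proportional to $Q_ie^{f_i+\phi\cdot z_i}$, where $\phi=(Jz)_i$. The constraints give

$$\mathbb E_Pf_i=0,\qquad\mathbb E_P\phi=0,\qquad\mathbb E_P|\phi|^2\lesssim\|J_i\|^2 .$$

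Let $F(g)$ be the mean of $f_i$ under the distribution proportional to $Q_ie^g$. Taylor's theorem gives

$$F(g)=\mathbb E_{Q_i}[f_ig]+O\big(\max|f_i|\max|g|^2\big).$$

The function $s\mapsto F(sf_i+\phi\cdot z_i)$ is nondecreasing, because its derivative is a variance. So, for some $\kappa\lesssim1$ and every $s\in[0,1]$,

$$0=\mathbb E_PF(f_i+\phi\cdot z_i)\ge s\|f_i\|^2-\kappa\|f_i\|\big(s^2\|f_i\|^2+\|J_i\|^2\big).$$

Every $x\in[0,\|f_i\|]$ therefore satisfies $x\le\kappa(x^2+\|J_i\|^2)$. For small $\rho$ we have $\|J_i\|<1/(2\kappa)$, so this inequality fails at $x=1/(2\kappa)$. Hence $\|f_i\|<1/(2\kappa)$, and then $\|f_i\|\le2\kappa\|J_i\|^2$. Summing,

$$\sum_i\|f_i\|^2\lesssim\|J\|^2\max_i\|J_i\|^2\lesssim\varepsilon .$$

This completes the proof of Theorem 1. ∎

## Appendix E: Thresholds and examples

**Corollary 2.** The lower bound follows from $J^*\in\mathcal K$ and Theorem 1.

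For the upper bound, $J^\circ=B(I+B)^{-1}$ has rows of norm $O(\rho_i)$, and $J^\circ_{ii}=-(J^\circ(I+B)J^\circ)_{ii}$. So $\|J^\circ-J'\|\lesssim\rho$.

Let $X$ be the point of $\mathcal K$ nearest to $J^\circ$, at distance $\delta^\circ\le\delta+O(\rho)$. Suppose first that $\delta^\circ\le1/(2+2L)$. On the segments from $J^\circ$ to $X$ and to $J^*$, the Hessian of $-\Psi$ is bounded above and below by powers of $L$. Since $\nabla\Psi(J^\circ)=0$,

$$\|J^*-J^\circ\|^2\lesssim\Psi(J^\circ)-\Psi(J^*)\le\Psi(J^\circ)-\Psi(X)\lesssim(\delta^\circ)^2 .$$

Otherwise $\|J^*-J^\circ\|\lesssim1\lesssim\delta^\circ$. Theorem 1 finishes the proof. ∎

**Groups of interchangeable agents.** Suppose there are $r$ groups of identical agents in fixed proportions. Let $B_{ij}=b_{gh}/N$ for distinct agents in groups $g$ and $h$, with the blocks $b_{gh}$ fixed. Define $\bar B$ by the same formula, now including $i=j$, and assume $I+\bar B\succ0$. Then $\|B-\bar B\|=O(N^{-1/2})$.

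Let $\bar J$ solve (3) with $\bar B$ in place of $B$. Let $\Pi$ be the orthogonal projection onto vectors constant on each group, and $\Pi^\perp=I-\Pi$. Jensen's inequality gives $R(\Pi a)\le R(a)$, so $X\in\mathcal K$ implies $\Pi X\Pi\in\mathcal K$. Fischer's inequality gives

$$\det(I-X)\le\det(I-\Pi X\Pi)\det(I-\Pi^\perp X\Pi^\perp).$$

Since $\ln\det(I-Y)+\operatorname{tr}Y\le0$, replacing $X$ by $\Pi X\Pi$ cannot lower the objective. Hence $\bar J=\Pi\bar J\Pi$, and its stability need only be checked on group-constant shifts. The reduced problem does not depend on $N$.

Put $\Delta=\bar J-J^*$ and $\bar\Sigma=(I-\bar J)^{-1}$. Adding the first-order optimality inequalities for the two problems gives

$$\operatorname{tr}(\bar\Sigma\Delta\Sigma\Delta)=\langle\bar\Sigma-\Sigma,\Delta\rangle\le\langle\bar B-B,\Delta\rangle .$$

Thus $\|\Delta\|=O(N^{-1/2})$, and Theorem 1 gives $\|J-\bar J\|\to0$.

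**Corollary 3.** By Legendre duality, $\sigma_i^{-2}$ is the largest constant such that $R_i(a)\ge\sigma_i^{-2}|a|^2/2$ for all $a$. The hypothesis therefore puts $J^\circ$ in $\mathcal K$, so $J^*=J^\circ$. The condition $\lambda_{\max}(B)\le\lambda_c$ is equivalent to $J^\circ\preceq\sigma^{-2}I$.

For sharpness, use one group, with $\bar B=\lambda\Pi$. Then $J'=\frac\lambda{1+\lambda}\Pi+o(1)$. The matrix $\frac\lambda{1+\lambda}\Pi$ is stable exactly when $\lambda/(1+\lambda)\le\sigma^{-2}$. For $\lambda>\lambda_c$, it differs from $\bar J$ by a positive amount independent of $N$. ∎

**Memory.** Put $q_1=(1+c)/2$ and $q_2=(1-c)/2$. In the standardized sum and difference coordinates,

$$e^{\psi_i(y)}=q_1\cosh(y_1/\sqrt{q_1})+q_2\cosh(y_2/\sqrt{q_2}).$$

If $q_1,q_2\ge1/3$, the term of degree $2k\ge2$ is at most

$$\frac{3^{k-1}|y|^{2k}}{(2k)!}\le\frac{|y|^{2k}}{2^kk!},$$

so $\sigma=1$. If some $q_j<1/3$, the fourth cumulant along that axis is $1/q_j-3>0$, and the third vanishes. So $\sigma>1$. This proves (5).

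**Competing populations.** Here $\bar B=\lambda n_-n_-^\top$. Uniqueness and the symmetry exchanging the populations give $\bar J=\alpha n_-n_-^\top+\beta n_+n_+^\top$.

For $\gamma>0$, the matrix $\gamma n_-n_-^\top$ is stable exactly when $\gamma(x-x')^2/4\le R_1(x)+R_1(x')$ for all $x,x'$. By Legendre duality, this means $\psi_1(y)+\psi_1(-y)\le y^2/\gamma$ for all $y$, that is, $\gamma\le\alpha_c$. The fourth cumulant of $z_i$ is $(6M^2-2)/(1-M^2)>0$, so $\alpha_c<1$. This settles the case $\lambda/(1+\lambda)\le\alpha_c$.

The derivation of (4) and (10) applies unchanged to $\bar B$. If $\lambda/(1+\lambda)>\alpha_c$, then $W\ne0$. Also

$$1-\frac1{1-\beta}=n_+^\top Wn_+\ge0,$$

so $\beta\le0$.

Suppose $\beta=0$. Then every $a^k$ is orthogonal to $n_+$. By (10), it is constant on each population, so its values are $x$ and $-x$ with $x\neq0$. Equation (10) then gives $\psi_1'(y)+\psi_1'(-y)=0$ for $y=\alpha x\ne0$. With $h=\operatorname{artanh}M$ and $s=y/\sqrt{1-M^2}$, this reads

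$$\tanh(h+s)+\tanh(h-s)=2\tanh h .$$

The left side equals $2\sinh2h/(\cosh2h+\cosh2s)$, so equality is impossible for $h\ne0$ and $s\neq0$. Hence $\beta<0$.

Finally, shift one population by $x$ and leave the other fixed. Stability gives $(\alpha+\beta)x^2/4\le R_1(x)$ for every $x$, and so $\alpha+\beta\le2/\sigma^2$. ∎
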